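\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\title{Stability of the Upper Confidence Bound Algorithm\\ with Polynomially Many Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how often the Upper Confidence Bound (UCB) algorithm pulls each of $K$ arms in $T$ rounds. Khamaru and Zhang showed that these counts are asymptotically deterministic, or \emph{stable}, when $K$ is fixed, and also when $\log K=o(\log T)$ and a positive fraction of the arms is near-optimal. We remove the near-optimality condition and prove stability for $K=O(T^{4/5})$, for all sub-Gaussian rewards with variances bounded away from zero. The exponent $4/5$ is sharp. For log-concave rewards, $K=o(T)$ suffices. The deterministic limit needs a correction: the known formula is valid on all instances when $K=o(\log^3T)$, and it can fail when $K\asymp\log^3T$. Finally, we show that Wald intervals remain asymptotically exact for every $K=o(T)$, even where stability fails.
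\end{abstract}

\section{Introduction}

An adaptive experiment decides what to sample next from the data it has already seen. The sample sizes are then random and correlated with the observations, and classical confidence intervals need a new justification. One justification is stability: if each sample size is close to a deterministic number, the sample means behave as they would under a fixed design.

The UCB algorithm is the leading example of a stable bandit algorithm. In screening and recommendation problems, however, the number of arms can be a power of the number of rounds, and the existing theory then covers only favorable configurations of the arm means. This paper determines how many arms UCB can handle before it loses stability.

\subsection{Related Work}

We review what is known about the arm pulls of UCB, and then its role in inference.

\subsubsection{Multiarmed bandits and the UCB algorithm}

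Upper confidence bound rules go back to Lai and Robbins~\cite{LR85} and Lai~\cite{Lai87}; the square-root bonus considered here is a known-horizon form of that in~\cite{ACF02}. Kalvit and Zeevi~\cite{KaZ21} found the limiting allocation for two arms, and Fan and Glynn~\cite{FG22} proved central limit theorems for the counts under fixed gaps. Khamaru and Zhang~\cite{KZ24} proved stability for any fixed $K$, and for $K=T^{o(1)}$ when many arms are near-optimal. Han, Khamaru and Zhang~\cite{HKZ24} gave nonasymptotic bounds for Gaussian rewards. To our knowledge these two papers contain the strongest stability results for UCB with growing $K$. Chen and Lu~\cite{CL25,CL26} studied the fluctuations of the counts for a bounded number of arms.

Our analysis goes through the times at which the individual indices first fall below a given level. This is a standard device for index policies; for UCB with many arms it is used by Li, Fan and Hong~\cite{LFH25} in pure exploration, and it is related to the comparison principle of~\cite{HKZ24}. Expansions of the moments of such times belong to nonlinear renewal theory~\cite{LS79,Woo82}. We prove the versions that we need, because they must hold uniformly as the drift vanishes.

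\subsubsection{Statistical inference with adaptively collected data}

The link between stability and asymptotic normality is due to Lai and Wei~\cite{LW82}. When an algorithm is unstable, as Thompson sampling can be~\cite{Han26}, one may modify the estimator~\cite{DMST18,HHZWA21} or the algorithm~\cite{YZ26,HSCPK26}. For UCB, Wald intervals are justified in~\cite{KZ24,HKZ24}, and Wang, Chen and Lu~\cite{WCL26} computed the leading bias of the sample means for fixed $K$.

\subsection{Failure of the noiseless approximation: A closer look}

The stability results above compare UCB with a noiseless copy of itself. The following heuristic indicates why this cannot work for large $K$. Take one optimal arm and $K-1$ arms with gap $\sqrt{2(K-1)\log T/T}$. The suboptimal arms then use almost the whole budget, and the optimal arm receives a remainder of order $TK^{-1/3}$. Noise changes the expected demand of every arm by a relative amount of order $1/\log T$. These changes have the same sign and add up to order $T/\log T$, which matches the remainder when $K\asymp\log^3T$.

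A better centering removes this systematic error. What remains is the random fluctuation of the total demand. It is harmless if many arms absorb it together. For discrete rewards, however, the indices of the suboptimal arms may skip the relevant range of values, so that the optimal arm absorbs the whole fluctuation. Theorems~\ref{thm:wrong} and~\ref{thm:unstable} make the two effects rigorous.

\subsection{Contributions}

We keep the algorithm of~\cite{KZ24} and its assumptions on tails and gaps, and prove the following.
\begin{itemize}
\item[(a)] With a corrected centering, UCB is stable on every instance if $K=O(T^{2/3})$. If the variances are bounded below, it is stable for $K=O(T^{4/5})$, and the exponent $4/5$ cannot be increased. If the rewards are also log-concave, it is stable for all $K=o(T)$.
\item[(b)] The centering of~\cite{KZ24} is correct on every instance if $K=o(\log^3T)$, and this order is sharp.
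\item[(c)] If the variances are bounded below, Wald intervals for linear combinations of boundedly many arm means are asymptotically exact for all $K=o(T)$.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results on stability and inference, and Section~\ref{sec:sharp} gives the examples that show sharpness. The theorems are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:discussion} lists open questions. The appendices prove the corollary and the lemmas about a single arm.

\section{Problem set up}\label{sec:setup}

For each horizon $T$ there are $K=K(T)\ge2$ arms, whose reward laws $\mathcal P_a$ may depend on $T$. The $i$th pull of arm $a$ returns $X_{a,i}\sim\mathcal P_a$, and all these variables are independent. Write $\mu_a$ and $\sigma_a^2$ for the mean and variance of $\mathcal P_a$. We label the arms so that $\Delta_a=\mu_1-\mu_a\ge0$ for all $a$. The index of arm $a$ after $n$ pulls is
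\[
U_a(n)=\frac1n\sum_{i=1}^nX_{a,i}+\frac{\gamma}{\sqrt n},\qquad \gamma=\sqrt{2\log T}.
\]
The UCB algorithm first pulls each arm once. In every later round it pulls an arm whose current index is largest, with ties broken arbitrarily. Let $n_{a,T}$ be the number of pulls of arm $a$ in $T$ rounds, and let $\bar X_{a,T}$ and $\hat\sigma_a^2$ be the empirical mean and variance of its observed rewards.

Limits are taken as $T\to\infty$. We assume throughout that, for a constant $B$,
\begin{gather}
\E e^{t(X_{a,1}-\mu_a)}\le e^{B^2t^2/2}\quad\text{for all $a$ and $t$},\tag{A1}\label{A1}\\
\Delta_{\max}:=\max_a\Delta_a=o(\gamma)\quad\text{and}\quad K=o(T).\tag{A2}\label{A2}
\end{gather}
The conditions on tails and gaps are those of~\cite{KZ24}, and $K=o(T)$ is necessary for all counts to diverge. Some statements also use one or both of the following, with constants $\sigma_0,h_0>0$:
\begin{gather}
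\sigma_a\ge\sigma_0\quad\text{for all $a$},\tag{V}\label{V}\\
\text{each $\mathcal P_a$ has a density } p_a(y)\ge h_0\min\{\mathcal P_a(-\infty,y],\,\mathcal P_a[y,\infty)\}\ \text{ a.e.}\tag{I}\label{I}
\end{gather}
Condition~\eqref{I} is Cheeger's isoperimetric inequality on the line. Under~\eqref{A1} it holds for all log-concave densities, with $h_0=1/(\sqrt3B)$~\cite{Bob99}. This includes Gaussian and uniform rewards.

\subsection{Arm-pull stability and two centerings}

\begin{definition}
The arms are \emph{stable with centering} $(c_a)$ if the $c_a=c_a(T)$ are nonrandom, $\min_ac_a\to\infty$, and
\[
\max_{a}\Prob\big(|n_{a,T}/c_a-1|>\epsilon\big)\to0\qquad\text{for every }\epsilon>0.
\]
\end{definition}

For $x+\Delta_a>0$, define the first passage time of the index of arm $a$ below $\mu_1+x$, and its noiseless version:
\[
\tau_a(x)=\min\{n\ge1:U_a(n)\le\mu_1+x\},\qquad \nu_a(x)=\frac{\gamma^2}{(x+\Delta_a)^2}.
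\]
For $x>0$ put
\[
F(x)=\sum_a\tau_a(x),\qquad M(x)=\E F(x),\qquad f(x)=\sum_a\nu_a(x).
\]
These functions are nonincreasing. The centering of~\cite{KZ24,HKZ24} is
\begin{equation}\label{eq:star}
n_a^\star=\nu_a(x^\star),\qquad\text{where } f(x^\star)=T.
\end{equation}
The corrected centering is
\begin{equation}\label{eq:bar}
\bar n_a=\nu_a(\bar x),\qquad\text{where } \bar x=\inf\{x>0:M(x)\le T\}.
\end{equation}
We write $n^\star=n_1^\star$ and $\bar n=\bar n_1$. Then $\bar n_a=(1/\sqrt{\bar n}+\Delta_a/\sqrt{2\log T})^{-2}$, so the correction only replaces the scalar $n^\star$ by $\bar n$. Each term of $M$ is an expectation over a single arm.

\section{Main results}\label{sec:main}

Our main theorem places no condition on the configuration of the gaps beyond~\eqref{A2}.

\begin{theorem}\label{thm:main}
Assume~\eqref{A1} and~\eqref{A2}. The arms are stable with centering $(\bar n_a)$ in each of the following cases:
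\begin{itemize}
\item[(a)] $K=o\big(T^{2/3}(\log T)^{1/3}\big)$;
\item[(b)] condition~\eqref{V} holds and $K=o\big(T^{4/5}(\log T)^{1/5}\big)$;
\item[(c)] conditions~\eqref{V} and~\eqref{I} hold.
\end{itemize}
If $\log K=o(\log T)$, then moreover $\max_a|n_{a,T}/\bar n_a-1|\pto0$.
\end{theorem}

Part (b) allows lattice rewards, and each arm may have its own law. The next result says when the correction can be omitted. Define
\[
D=\frac1T\sum_an_a^\star\sqrt{n_a^\star/n^\star},\qquad \beta=\frac1D\Big(\frac1{\log T}+\frac KT\Big).
\]
The quantity $D$ was introduced in~\cite{HKZ24}.

\begin{theorem}\label{thm:formula}
Assume~\eqref{A1}, \eqref{A2} and $\beta\to0$. There is a constant $C=C(B)$ such that, for each $z\ge1$ and all large $T$,
\[
\max_a\Prob\left\{\Big|\frac{n_{a,T}}{n_a^\star}-1\Big|>Cz\Big(\frac1{\sqrt{\log T}}+\beta+\frac1{n_a^\star}\Big)\right\}\le\frac C{z^2}.
\]
In particular, the arms are stable with centering $(n_a^\star)$.
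\end{theorem}

\begin{corollary}\label{cor:formula}
Under~\eqref{A1} and~\eqref{A2}, the arms are stable with centering $(n_a^\star)$ if either
\begin{itemize}
\item[(i)] $K=o(\log^3T)$, or
\item[(ii)] for some constants $b,b'>0$, at least $b'K$ arms satisfy $\sqrt{n^\star}\Delta_a/\gamma\le b$.
\end{itemize}
\end{corollary}

\subsection*{Comparison to prior work}

Corollary~\ref{cor:formula}(i) contains the fixed-$K$ result~\cite[Theorem 3.1]{KZ24}. Part (ii) is~\cite[Theorem 4.1]{KZ24} with $\log K=o(\log T)$ relaxed to $K=o(T)$.

For Gaussian rewards with unit variance, \cite[Proposition 3.7]{HKZ24} bounds the relative error in the counts by a quantity of order
\[
\frac1D\left(\sqrt{\frac{\log\log T}{\log T}}+\frac KT+\frac{\Delta_{\max}^2}{\log T}\right).
\]
This already gives the Gaussian case of (ii). That paper also treats other exploration rates and convergence in $L^1$, which we do not. However, $D$ can be of order $K^{-1/3}$, so their bound covers all bounded gaps only when $K=o((\log T/\log\log T)^{3/2})$. For the same model and the same centering, Corollary~\ref{cor:formula} reaches the optimal range $K=o(\log^3T)$. With the corrected centering, Theorem~\ref{thm:main}(c) reaches $K=o(T)$.

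\subsection{Statistical inference}

For $u\in\mathbb R^K$, let
\[
\mathcal C_{u,\alpha}=\Big[\sum_au_a\bar X_{a,T}\ \pm\ z_{1-\alpha/2}\,\hat s_u\Big],\qquad \hat s_u^2=\sum_a\frac{u_a^2\hat\sigma_a^2}{n_{a,T}},
\]
where $z_{1-\alpha/2}$ is a standard normal quantile.

\begin{theorem}\label{thm:CI}
Assume~\eqref{A1}, \eqref{A2} and~\eqref{V}. Let $u=u(T)\ne0$ be nonrandom with a bounded number of nonzero entries. Then
\[
\hat s_u^{-1}\sum_au_a(\bar X_{a,T}-\mu_a)\dto\mathcal N(0,1),
\]
and hence $\Prob(u^\top\mu\in\mathcal C_{u,\alpha})\to1-\alpha$ for every $\alpha\in(0,1)$.
\end{theorem}

This theorem does not require stability. Its proof shows that any bounded set of arms is stable \emph{conditionally} on the reward sequences of the remaining arms, which is enough for a central limit theorem.

\section{Can the number of arms grow any faster?}\label{sec:sharp}

We first show that the order $\log^3T$ in Corollary~\ref{cor:formula} is sharp, even for Gaussian rewards.

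\begin{theorem}\label{thm:wrong}
Let $K=o(T/\log T)$ and $(2K)^{1/3}/(4\log T)\to\lambda\in(0,\infty]$. Let all rewards be Gaussian with unit variance, with $\Delta_a=\gamma\sqrt{(K-1)/T}$ for $a\ge2$. Then
\[
n_{1,T}/n^\star\pto v,
\]
where $v>1$ solves $v-v^{-1/2}=\lambda$, and $v=\infty$ if $\lambda=\infty$.
\end{theorem}

In this example the arms are stable by Theorem~\ref{thm:main}(c); only the centering~\eqref{eq:star} is wrong. In the next example no centering works.

\begin{theorem}\label{thm:unstable}
Let $K/(T^{4/5}\log T)\to\infty$ and $K=o(T/\log T)$. There are instances that satisfy~\eqref{A1}, \eqref{A2} and~\eqref{V}, in which all rewards take the same two values, such that
\[
\frac{\sqrt{K\log T}}{\sqrt2\,T}\;n_{1,T}\dto\max(Z,0),\qquad Z\sim\mathcal N(0,1).
\]
In particular, there is no nonrandom sequence $c_1(T)$ with $n_{1,T}/c_1(T)\pto1$.
\end{theorem}

\subsubsection*{Condition on $K$}
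Let $K=\lfloor T^\kappa\rfloor$ with $0<\kappa<1$. By Theorems~\ref{thm:main}(b) and~\ref{thm:unstable}, UCB is stable on every sequence of instances satisfying~\eqref{A1}, \eqref{A2} and~\eqref{V} \emph{if and only if} $\kappa\le4/5$.

\subsubsection*{Condition on the rewards}
Theorem~\ref{thm:unstable} also shows that~\eqref{I} cannot be deleted from Theorem~\ref{thm:main}(c). Theorem~\ref{thm:CI} still applies to this example, so the Wald interval for the unstable arm has the correct asymptotic coverage.

\section{Proofs of Theorems}\label{sec:proofs}

Throughout, $T$ is sufficiently large. Unless stated otherwise, the positive constants $c,C$ depend only on $B$, and on $\sigma_0,h_0$ when~\eqref{V}, \eqref{I} are assumed. We write $\|\cdot\|_p$ for the $L^p$ norm.

\subsection{Proof of Theorem~\ref{thm:main}}

The first lemma reduces the algorithm to independent passage times.

\begin{lemma}\label{lem:sandwich}
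Let $x>0$. If $F(x)\le T$, then $n_{a,T}\ge\tau_a(x)$ for all $a$. If $F(x)\ge T$, then $n_{a,T}\le\tau_a(x)$ for all $a$.
\end{lemma}

\begin{proof}
Let the algorithm run forever with the same $\gamma$. After round $K$, every count equals $1\le\tau_a(x)$. An arm whose count is below $\tau_a(x)$ has index above $\mu_1+x$, and an arm whose count equals $\tau_a(x)$ has index at most $\mu_1+x$. So no arm of the second kind is pulled while one of the first kind remains. After round $F(x)$ the counts are therefore exactly $(\tau_a(x))_a$.
\end{proof}

The next two lemmas concern one arm. Let $\xi_1,\xi_2,\dots$ be i.i.d., centered and $B$-sub-Gaussian, with variance $\sigma^2$ and partial sums $S_n$. For $\nu>0$ put
\begin{gather*}
d=\gamma/\sqrt\nu,\qquad g(u)=du-\gamma\sqrt u,\qquad \tau=\min\{n\ge1:S_n\le g(n)\},\\
R=g(\tau)-S_\tau,\qquad m(\nu)=\E\tau.
\end{gather*}
Thus $\tau_a(x)$ is the time $\tau$ for the noise of arm $a$, with $d=x+\Delta_a$ and $\nu=\nu_a(x)$.

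\begin{lemma}\label{lem:passage}
For $4\le\nu\le T^2$:
\begin{itemize}
\item[(i)] $\Prob\{|\tau-\nu|>1+\nu(2y/\gamma+y^2/\gamma^2)\}\le Ce^{-cy^2}$ for $y\ge0$, and $\|\tau-\nu\|_4\le C(1+\nu/\gamma)$;
\item[(ii)] $\|R\|_2\le d+C\sqrt{\log(2+1/d)}\le C\gamma$;
\item[(iii)] $\|\tau-\nu-2S_\tau/d\|_2\le C(1+\nu/\gamma^2)$ and $|m(\nu)-\nu|\le C(1+\nu/\gamma^2)$;
\item[(iv)] if $d\to0$ and $\sigma\to1$, then $\Var\tau\sim4\nu^2/\gamma^2$ and $m(\nu)-\nu\sim-\nu/\gamma^2$.
\end{itemize}
\end{lemma}

The error in (iii) is much larger than the increments of $m$ that we have to detect. The following lemma bounds those increments directly, and it is the main technical step.

\begin{lemma}\label{lem:response}
Let $4\le\nu<\nu'\le T^2$ and $d'=\gamma/\sqrt{\nu'}$.
\begin{itemize}
\item[(a)] We have $m(\nu')-m(\nu)\ge\{(d-d')m(\nu)-C\gamma\}/d'$.
\item[(b)] Under~\eqref{V}, there is a constant $L=L(B,\sigma_0)$ such that $m(\nu')-m(\nu)\ge\lfloor(\nu'-\nu)/L\rfloor$.
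\item[(c)] Under~\eqref{V} and~\eqref{I}, wherever $\E\tau$ is differentiable as a function of $d$,
\[
\Var\tau\le C\sqrt{\gamma\nu}\,|\partial_d\E\tau|+1/T.
\]
\end{itemize}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\subsubsection{Proof idea}

By Lemma~\ref{lem:sandwich}, it is enough to show that $F$ crosses $T$ near $\bar x$. Since $F(x)$ is a sum of independent variables, we compare its standard deviation with the decrease of $M$ over a short interval around $\bar x$. Lemma~\ref{lem:response} supplies the lower bound on this decrease.

\subsubsection{Uniform estimates}

Let $\mathcal X=\{x>0:\sqrt{T/K}\le\nu_1(x)\le T^2\}$. For $x\in\mathcal X$ and all $a$,
\begin{equation}\label{eq:diverge}
T^2\ge\nu_a(x)\ge\{(K/T)^{1/4}+\Delta_{\max}/\gamma\}^{-2}\to\infty.
\end{equation}
Hence Lemma~\ref{lem:passage} gives, for fixed $\epsilon\in(0,1)$ and uniformly in $a$ and $x\in\mathcal X$,
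\begin{gather}
\E\tau_a(x)/\nu_a(x)\to1,\qquad \Prob\{|\tau_a(x)/\nu_a(x)-1|>\epsilon\}\le CT^{-c\epsilon^2},\label{eq:ratio}\\
\Var F(x)\le C\Big(K+\gamma^{-2}\sum_a\nu_a(x)^2\Big).\label{eq:var}
\end{gather}
We also use two elementary facts. The ratio $\nu_a(ux)/\nu_a(x)$ lies between $1$ and $u^{-2}$. Differentiating $\nu_a$ gives
\begin{equation}\label{eq:slope}
\nu_a(y)-\nu_a(y')\ge\frac{y'-y}{4x}\,\nu_1(x)\Big(\frac{x}{x+\Delta_a}\Big)^3\qquad\text{for }0<y<y'\le2x.
\end{equation}

The points where $f=T/2$ and $f=2T$ lie in $\mathcal X$, because $f/K\le\nu_1\le f$. Since $M/f\to1$ uniformly on $\mathcal X$, the point $\bar x$ lies between them. Thus
\begin{equation}\label{eq:total}
T/2\le\sum_a\bar n_a\le2T,\qquad [\bar x/2,2\bar x]\subset\mathcal X,
\end{equation}
and $\min_a\bar n_a\to\infty$ by~\eqref{eq:diverge}.

Fix $\epsilon\in(0,1/6)$ and let $x_j=\bar x(1+j\epsilon)$ for $|j|\le3$. By the definition of $\bar x$,
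\begin{equation}\label{eq:straddle}
M(x_1)\le T<M(x_{-1}).
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
\Prob\{F(x_3)>T\}+\Prob\{F(x_{-3})<T\}\to0.
\end{equation}
In the proof of~\eqref{eq:goal}, constants may also depend on $\epsilon$.

\subsubsection{Verifying~\eqref{eq:goal} in cases (a) and (b)}

Let $q=2$ in case (a) and $q=3$ in case (b). The hypothesis then reads $K^{2q-1}=o(T^{2q-2}\gamma^2)$. Put $r_a=\bar x/(\bar x+\Delta_a)\le1$, so that $\bar n_a=\bar nr_a^2$. For a large constant $A$, let
\[
\mathcal R=\{a:\bar n_a\ge A\bar n^{1/q}\},\qquad H=\bar n\sum_{a\in\mathcal R}r_a^3.
\]
Arm $1$ belongs to $\mathcal R$, so $H\ge\bar n$. We claim that, for $(y,y')=(x_1,x_3)$ and for $(y,y')=(x_{-3},x_{-1})$,
\begin{equation}\label{eq:respond}
\E\tau_a(y)-\E\tau_a(y')\ge c\,\bar nr_a^3\qquad\text{for all }a\in\mathcal R.
\end{equation}

In case (a), apply Lemma~\ref{lem:response}(a) with $d=y'+\Delta_a$ and $d'=y+\Delta_a$. Here $d-d'=2\epsilon\bar x$, $d'\le2(\bar x+\Delta_a)$, $m(\nu)\ge\bar n_a/8$ and $\gamma=\bar x\sqrt{\bar n}$. For large $A$, the left side of~\eqref{eq:respond} is therefore at least
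\[
\bar x\,(\epsilon\bar n_a/4-C\sqrt{\bar n})/d'\ge\epsilon\bar n_ar_a/16 .
\]
In case (b), inequality~\eqref{eq:slope} gives $\nu_a(y)-\nu_a(y')\ge\epsilon\bar nr_a^3/2$. Also $\bar nr_a^3=\bar n_a^{3/2}\bar n^{-1/2}\ge A^{3/2}$. For large $A$ the difference exceeds $L$, and Lemma~\ref{lem:response}(b) gives~\eqref{eq:respond}.

The arms outside $\mathcal R$ have nonnegative increments. So~\eqref{eq:straddle} and~\eqref{eq:respond} imply
\begin{equation}\label{eq:margin}
T-M(x_3)\ge cH,\qquad M(x_{-3})-T\ge cH.
\end{equation}

Next we bound $H$ from below. H\"older's inequality and $\sum_{\mathcal R}r_a^3\ge1$ give $\sum_{\mathcal R}\bar n_a\le K^{1/3}H$. Every other arm has $\bar n_a\le AH^{1/q}$. By~\eqref{eq:total}, $T/2\le K^{1/3}H+AKH^{1/q}$, and so
\begin{equation}\label{eq:H}
H\ge c\min\{T^{2/3},(T/K)^q\}.
\end{equation}
The same split gives $\sum_a\bar n_a^2\le\bar nH+2ATH^{1/q}\le H^2+2ATH^{1/q}$. By Chebyshev's inequality, \eqref{eq:var}, \eqref{eq:margin} and~\eqref{eq:H}, the left side of~\eqref{eq:goal} is at most
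\[
C\Big(\frac K{H^2}+\frac1{\gamma^2}+\frac{T}{\gamma^2H^{2-1/q}}\Big)
\le C\Big(T^{-1/3}+\frac{K^{2q+1}}{T^{2q}}+\frac1{\gamma^2}+\frac{K^{2q-1}}{T^{2q-2}\gamma^2}\Big).
\]
The last term tends to zero by hypothesis. The second term equals the last one multiplied by $(K\gamma/T)^2=o(1)$. This proves~\eqref{eq:goal}.

\subsubsection{Verifying~\eqref{eq:goal} in case (c)}

Each $\E\tau_a(x)$ is nonincreasing, and hence differentiable almost everywhere. Summing Lemma~\ref{lem:response}(c) over the arms gives
\[
\Var F(x)\le C\sqrt{\gamma\bar n}\,|M'(x)|+1\qquad\text{for a.e. }x\in[\bar x/2,2\bar x].
\]
Let $\phi=T-M$. By~\eqref{eq:straddle} and~\eqref{eq:ratio}, $\phi(x_2)\ge\E\tau_1(x_1)-\E\tau_1(x_2)\ge c\bar n$. For almost every $x\in[x_2,x_3]$, Chebyshev's inequality yields
\[
\Prob\{F(x_3)>T\}\le\Prob\{F(x)>T\}\le C\sqrt{\gamma\bar n}\,\frac{\phi'(x)}{\phi(x)^2}+\frac C{\bar n^2}.
\]
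The function $-1/\phi$ is nondecreasing on this interval, so the integral of $\phi'/\phi^2$ over it is at most $1/\phi(x_2)$. Averaging over $x$ and using $\bar x\sqrt{\bar n}=\gamma$, we obtain
\[
\Prob\{F(x_3)>T\}\le\frac{C\sqrt{\gamma\bar n}}{\bar x\,\bar n}+\frac C{\bar n^2}=\frac C{\sqrt\gamma}+\frac C{\bar n^2}\to0.
\]
The same argument with $M-T$ on $[x_{-3},x_{-2}]$ bounds the other probability in~\eqref{eq:goal}.

\subsubsection{Stability of all arms}

By~\eqref{eq:goal} and Lemma~\ref{lem:sandwich}, with probability tending to one, $\tau_a(x_3)\le n_{a,T}\le\tau_a(x_{-3})$ for all $a$. On this event, \eqref{eq:ratio} gives
\[
\frac{1-\epsilon}{(1+3\epsilon)^2}\le\frac{n_{a,T}}{\bar n_a}\le\frac{1+\epsilon}{(1-3\epsilon)^2}
\]
except with probability $CT^{-c\epsilon^2}$ for each arm. Since $\epsilon$ is arbitrary, the arms are stable. If $\log K=o(\log T)$, case (a) applies and $KT^{-c\epsilon^2}\to0$, so a union bound gives the last assertion. \qed

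\subsection{Proof of Theorem~\ref{thm:formula}}

Put $r_a=x^\star/(x^\star+\Delta_a)$. Then $TD=n^\star\sum_ar_a^3\ge n^\star$, and hence $\sum_a(n_a^\star)^2\le(TD)^2$. Let $\epsilon=z(\beta+1/\gamma)$, which is below $1/2$ for large $T$, and let $x_\pm=x^\star(1\pm\epsilon)$. Since $T/K\le n^\star\le T$, the points $x^\star$ and $x_\pm$ lie in $\mathcal X$. By~\eqref{eq:slope},
\[
T-f(x_+)\ge\epsilon TD/4,\qquad f(x_-)-T\ge\epsilon TD/4.
\]
By Lemma~\ref{lem:passage}(iii) and~\eqref{eq:var},
\[
\|F(x_\pm)-f(x_\pm)\|_2\le C\Big(K+\frac T{\gamma^2}\Big)+C\Big(\sqrt K+\frac{TD}\gamma\Big)\le C\Big(\beta+\frac1\gamma\Big)TD.
\]
Chebyshev's inequality and Lemma~\ref{lem:sandwich} now give $\tau_a(x_+)\le n_{a,T}\le\tau_a(x_-)$ with probability at least $1-C/z^2$. Moreover $|\nu_a(x_\pm)/n_a^\star-1|\le C\epsilon$, and Lemma~\ref{lem:passage}(i) gives
\[
\Prob\{|\tau_a(x_\pm)-\nu_a(x_\pm)|>z(1+n_a^\star/\gamma)\}\le C/z^2.
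\]
These bounds prove the inequality. Stability follows because $\min_an_a^\star\to\infty$ by~\eqref{eq:diverge}. \qed

\subsection{Proof of Theorem~\ref{thm:CI}}

\subsubsection{Conditional stability}

Let $\mathcal S$ consist of arm $1$ and the support of $u$. Let $\mathcal G$ be the $\sigma$-field generated by the entire reward sequences of the arms outside $\mathcal S$. Define the $\mathcal G$-measurable quantities
\[
\hat F(x)=\sum_{a\in\mathcal S}\nu_a(x)+\sum_{a\notin\mathcal S}\tau_a(x),\qquad \hat x=\inf\{x>0:\hat F(x)\le T\},\qquad \hat n_a=\nu_a(\hat x).
\]
Then $\hat n_1\le T$. At the point $x$ where $\nu_1(x)=4\sqrt{T/K}$, \eqref{eq:ratio} gives $\E\hat F(x)\le8\sqrt{KT}=o(T)$. So with probability tending to one, $\hat n_1\ge4\sqrt{T/K}$ and $[\hat x/2,2\hat x]\subset\mathcal X$. We condition on $\mathcal G$ and work on this event. The rewards of the arms in $\mathcal S$ keep their law, and the estimates below are uniform in the conditioning.

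Fix $\epsilon\in(0,1/4)$ and put $y_j=\hat x(1+j\epsilon)$. Since $|\mathcal S|$ is bounded, \eqref{eq:ratio} gives $F(y_{\pm2})=\hat F(y_{\pm2})+o_P(\hat n_1)$. Applying~\eqref{eq:slope} to arm $1$,
\[
\hat F(y_2)\le\hat F(y_1)-\epsilon\hat n_1/4\le T-\epsilon\hat n_1/4,
\]
and likewise $\hat F(y_{-2})\ge T+\epsilon\hat n_1/4$. Thus $F(y_2)\le T\le F(y_{-2})$ with probability tending to one. As $\epsilon$ is arbitrary, Lemma~\ref{lem:sandwich} and~\eqref{eq:ratio} give $n_{a,T}/\hat n_a\pto1$ for $a\in\mathcal S$. Also $\hat n_a\to\infty$ by~\eqref{eq:diverge}.

\subsubsection{Asymptotic normality}

We finish with Anscombe's argument~\cite{Ans52}. Let $S_{a,n}=\sum_{i\le n}(X_{a,i}-\mu_a)$. By Kolmogorov's inequality, the oscillation of $S_{a,n}$ over $|n-\hat n_a|\le\epsilon\hat n_a$ exceeds $\delta\sqrt{\hat n_a}$ with probability at most $C\epsilon/\delta^2$. Hence
\[
\bar X_{a,T}-\mu_a=S_{a,\lfloor\hat n_a\rfloor}/\hat n_a+o_P(\hat n_a^{-1/2}),\qquad a\in\mathcal S.
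\]
The same inequality shows that the partial sums of $(X_{a,i}-\mu_a)^2-\sigma_a^2$ up to time $2\hat n_a$ are uniformly $O_P(\sqrt{\hat n_a})$. With~\eqref{V}, this gives $\hat\sigma_a/\sigma_a\pto1$. The statistic in the theorem therefore equals
\[
\Big(\sum_{a\in\mathcal S}u_a^2\sigma_a^2/\hat n_a\Big)^{-1/2}\sum_{a\in\mathcal S}u_aS_{a,\lfloor\hat n_a\rfloor}/\hat n_a+o_P(1).
\]
Given $\mathcal G$, the leading term is a sum of independent centered variables. Its variance tends to one, and the sum of the third absolute moments is at most $C(\min_{a\in\mathcal S}\hat n_a)^{-1/2}\to0$. The Berry--Esseen theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:wrong}}

Let $k=K-1$ and $\Delta=\gamma\sqrt{k/T}$, and note that $k\to\infty$ and $\Delta\to0$. We have
\[
f(\Delta y)=T\{(ky^2)^{-1}+(1+y)^{-2}\}.
\]
Put $y_0=(2k)^{-1/3}$ and $x=u\Delta y_0$ for a fixed $u>0$. Then $\nu_1(x)=2Ty_0u^{-2}$, so $x\in\mathcal X$, and
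\[
f(x)-T=2Ty_0\{u^{-2}-u+o(1)\}.
\]
This changes sign at $u=1$, so $n^\star\sim2Ty_0$.

By Lemma~\ref{lem:passage}(iv), $M(x)-f(x)\sim-T/\gamma^2$. By~\eqref{eq:var},
\[
\Var F(x)=O\big(K+\gamma^{-2}T^2(y_0^2+1/k)\big)=o(T^2y_0^2).
\]
Since $1/(2\gamma^2y_0)\to\lambda$, it follows that
\[
\frac{F(x)-T}{2Ty_0}\pto u^{-2}-u-\lambda,\qquad \frac{\tau_1(x)}{n^\star}\pto u^{-2}.
\]
The first limit is negative if $u^{-2}<v$ and positive if $u^{-2}>v$. Lemma~\ref{lem:sandwich} gives $n_{1,T}/n^\star\pto v$. \qed

\subsection{Proof of Theorem~\ref{thm:unstable}}

\subsubsection{The instance}

Let $p=\lceil\gamma\rceil$ and $h=\gamma/p$, so that $h\le1$ and $h\to1$. All rewards take the values $\pm h$. Arm $1$ has mean $0$, and every other arm has mean $-\Delta$. Condition~\eqref{A1} holds with $B=1$.

Let $\nu=\gamma^2/\Delta^2$ range over $[T/(2K),2T/K]$. On this range $\Delta\to0$ uniformly, so~\eqref{A2} and~\eqref{V} hold, and $\E\tau_2(0)/\nu\to1$ by Lemma~\ref{lem:passage}(iii). The function $\E\tau_2(0)=\sum_{n\ge0}\Prob\{\tau_2(0)>n\}$ is continuous in $\Delta$: each term is a polynomial, and the series converges uniformly by Lemma~\ref{lem:passage}(i). We may therefore choose $\Delta$ such that
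\[
(K-1)\E\tau_2(0)=T,\qquad\text{and then}\quad \nu\sim T/K.
\]
Let $W=T-\sum_{a\ge2}\tau_a(0)$ and $s=2T/(\gamma\sqrt K)$. Then $\E W=0$, and $\Var W\sim s^2$ by Lemma~\ref{lem:passage}(iv). The fourth-moment bound in Lemma~\ref{lem:passage}(i) and Lyapunov's theorem give $W/s\dto Z$.

\subsubsection{A gap in the values of the index}

Every index has the form $U_a(n)=h(j+p\sqrt n)/n$ with $j$ an integer. Suppose that it is positive. If $j<0$, then
\[
j+p\sqrt n=\frac{p^2n-j^2}{p\sqrt n+|j|}\ge\frac1{2p\sqrt n},
\]
and the same lower bound is clear if $j\ge0$. This is the familiar gap around zero in the sequence $\sqrt n$ modulo one; see~\cite{EM04}. Consequently a positive index is at least $h/(2pn^{3/2})$.

By Lemma~\ref{lem:passage}(i), with $y$ a large multiple of $\gamma$, there is a constant $C_1$ such that $\max_{a\ge2}\tau_a(0)\le C_1\nu$ with probability tending to one. Put $x_0=h/\{3p(C_1\nu)^{3/2}\}$. No index lies in $(0,x_0]$ when $n\le C_1\nu$, so on this event
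\begin{equation}\label{eq:frozen}
\tau_a(x_0)=\tau_a(0)\qquad\text{for all }a\ge2.
\end{equation}
Moreover $\nu_1(x_0)\asymp\gamma^4\nu^3$, and so
\[
\frac{\nu_1(x_0)}s\asymp\frac{\gamma^5T^2}{K^{5/2}}\asymp\Big(\frac{T^{4/5}\log T}K\Big)^{5/2}\to0.
\]
By Lemma~\ref{lem:passage}(iii), $\tau_1(x_0)=o_P(s)$.

\subsubsection{Instability of arm 1}

Applying Lemma~\ref{lem:passage}(i) to $\tau_1(\gamma/T)$ shows that, with probability tending to one, $U_1(n)>0$ for all $n\le T$. Assume this and~\eqref{eq:frozen}. No arm with a nonpositive index is then pulled again, so $n_{a,T}\le\tau_a(0)$ for $a\ge2$. Also $F(x_0)=T-W+\tau_1(x_0)$.

If $W\ge\tau_1(x_0)$, Lemma~\ref{lem:sandwich} gives $n_{a,T}=\tau_a(0)$ for all $a\ge2$, and hence $n_{1,T}=W$. Otherwise it gives $n_{1,T}\le\tau_1(x_0)$. In both cases
\[
|n_{1,T}-\max(W,0)|\le\tau_1(x_0)=o_P(s).
\]
Thus $n_{1,T}/s\dto\max(Z,0)$. If $n_{1,T}/c_1\pto1$, the nonrandom sequence $c_1/s$ would have the same nondegenerate limit, which is impossible. \qed

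\section{Discussion}\label{sec:discussion}

Three properties of UCB that hold together for fixed $K$ separate as $K$ grows. In the worst case over sub-Gaussian rewards with variances bounded below, the noiseless formula for the counts lasts up to order $\log^3T$ arms, and stability lasts up to $T^{4/5+o(1)}$ arms. Wald inference for a bounded number of arms is valid for all $K=o(T)$.

Several questions remain. We have determined the exponent of the stability threshold but not its logarithmic factor, which lies between $(\log T)^{1/5}$ and $\log T$. We do not know whether the exponent $4/5$ persists without~\eqref{V}; in that setting our results place it in $[2/3,4/5]$. Finally, Lemma~\ref{lem:sandwich} uses the known horizon, so the anytime bonus $\sqrt{2\log t/n}$ requires a further argument.

\appendix

\section{Proof of Corollary~\ref{cor:formula}}

With $r_a=(1+\sqrt{n^\star}\Delta_a/\gamma)^{-1}$ we have $D=\sum_ar_a^3/\sum_ar_a^2$. Since $r_1=1$, H\"older's inequality gives $D\ge K^{-1/3}$, a bound noted in~\cite{HKZ24}. In case (i), therefore, $\beta\le K^{1/3}(1/\log T+K/T)\to0$. In case (ii), $D\ge b'(1+b)^{-3}$, and again $\beta\to0$. Theorem~\ref{thm:formula} applies in both cases. \qed

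\section{Proofs of Technical Lemmas}\label{app:lemmas}

We use the sub-Gaussian maximal inequality
\begin{equation}\label{eq:maximal}
\Prob\Big(\max_{i\le n}(\pm S_i)\ge y\Big)\le e^{-y^2/(2B^2n)},\qquad y\ge0.
\end{equation}
We also use Wald's identities: $\E S_\tau=0$, and $\E(S_\tau-S_n)^2=\sigma^2\E|\tau-n|$ for every integer $n\ge0$.

\subsection{Proof of Lemma~\ref{lem:passage}}

\emph{Part (i).} Let $n=\lceil\nu(1+y/\gamma)^2\rceil$. If $\tau>n$, then $S_n>g(n)\ge y\sqrt n$. This has probability at most $e^{-y^2/(2B^2)}$.

Now let $0\le y\le\gamma$ and suppose that $\tau\le\nu(1-y/\gamma)^2$. If $\tau>\nu/4$, then $-S_\tau\ge y\sqrt\nu/2$. By~\eqref{eq:maximal}, this has probability at most $e^{-y^2/(8B^2)}$. If $\tau\le\nu/4$, then $-S_\tau\ge\gamma\sqrt\tau/2$. Applying~\eqref{eq:maximal} on each dyadic block bounds this probability by $(1+\log_2\nu)e^{-\gamma^2/(16B^2)}$. Since $\log\nu\le\gamma^2$, we obtain
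\begin{equation}\label{eq:lower}
\Prob\{\tau\le\nu(1-y/\gamma)^2\}\le Ce^{-cy^2},\qquad 0\le y\le\gamma.
\end{equation}
The two tails give the first claim, and integration gives the second.

\emph{Part (ii).} Let $W_n=S_n-g(n)$. Then $W_{\tau-1}\ge0$ and, because $g'\le d$,
\[
0\le R\le d-W_{\tau-1}-\xi_\tau .
\]
On $[\nu/2,\infty)$ we have $g'\ge d/4$. Consider the visits of $(W_n)_{n\ge\nu/2}$ to an interval $[j,j+1)$. By the strong Markov property at the first visit, their expected number is at most
\[
\sum_{k\ge0}\Prob(S_k>kd/4-1)\le1+8/d+\sum_{k\ge1}e^{-kd^2/(128B^2)}\le C(1+d^{-2}).
\]
Therefore, for $y\ge0$,
\[
\Prob(R>d+y,\ \tau-1\ge\nu/2)\le C(1+d^{-2})\sum_{j\ge0}\Prob(\xi_1<-j-y)\le C(1+d^{-2})e^{-cy^2}.
\]
This event thus contributes at most $C\sqrt{\log(2+1/d)}$ to $\|(R-d)_+\|_2$.

If $\tau-1<\nu/2$, then $\tau\le3\nu/4$, which has probability at most $Ce^{-c\gamma^2}$ by~\eqref{eq:lower}. In that case $R-d\le\max_{i\le\nu}|\xi_i|$, and this maximum has $L^4$ norm at most $C\gamma$. By the Cauchy--Schwarz inequality, this event contributes $o(1)$. Finally, $\gamma/T\le d\le\gamma/2$ gives the bound $C\gamma$.

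\emph{Part (iii).} We have $S_\tau+R=g(\tau)=d(\tau-\sqrt{\nu\tau})$. Rearranging,
\begin{equation}\label{eq:identity}
\tau-\nu=\frac{2S_\tau}d+\frac{2R}d-(\sqrt\tau-\sqrt\nu)^2.
\end{equation}
The square is at most $(\tau-\nu)^2/\nu$. By (i) and (ii), the last two terms have $L^2$ norm at most $C(1+d^{-2})=C(1+\nu/\gamma^2)$. The bound on the mean follows from $\E S_\tau=0$.

\emph{Part (iv).} Let $Y=\gamma(\tau-\nu)/\nu$. Since $\|2S_\tau/d\|_2=2\sigma\sqrt{\E\tau}/d\sim2\nu/\gamma$, part (iii) gives $\E Y^2\to4$ and $\E Y\to0$. This proves the variance formula. By (i), $\E Y^4\le C$ and $\tau/\nu\pto1$, so
\[
\E(\sqrt\tau-\sqrt\nu)^2=\frac\nu{\gamma^2}\,\E\frac{Y^2}{(1+\sqrt{\tau/\nu})^2}\sim\frac\nu{\gamma^2}.
\]
By (ii), $\E R/d=o(d^{-2})=o(\nu/\gamma^2)$. Taking expectations in~\eqref{eq:identity} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:response}(a)}

Let $\tilde g(u)=d'u-\gamma\sqrt u$, and let $\tau'$ be the passage time for $\tilde g$. Then $\tilde g\le g$, so $\tau'\ge\tau$. The slope of $\tilde g$ is at most $d'$, and $\E g(\tau)=\E R$. Hence
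\[
0=\E S_{\tau'}\le\E\tilde g(\tau')\le\E\tilde g(\tau)+d'\E(\tau'-\tau)=\E R-(d-d')m(\nu)+d'\{m(\nu')-m(\nu)\}.
\]
It remains to use Lemma~\ref{lem:passage}(ii). \qed

\subsection{Proof of Lemma~\ref{lem:response}(b)}

Since $m$ is nondecreasing, it suffices to find $L$ such that $m(\nu+L)-m(\nu)\ge1$ for $4\le\nu\le T^2-L$. We take $L\ge48$. The constants below do not depend on $L$, although the required size of $T$ may.

If $\nu\le\gamma^2$, Lemma~\ref{lem:passage}(iii) gives $m(\nu+L)-m(\nu)\ge L-C$, which is enough. Assume from now on that $\nu>\gamma^2$, that is, $d<1$. Let $\nu'=\nu+L$, with $\tilde g$ and $\tau'$ as above. Then $d-d'\ge Ld/(3\nu)$, so
\begin{equation}\label{eq:strip}
g(u)-\tilde g(u)\ge2\eta\quad\text{for }u\ge\nu/2,\qquad\text{where }\eta=Ld/12.
\end{equation}
We must bound from below
\begin{equation}\label{eq:occupation}
m(\nu')-m(\nu)=\sum_n\Prob(\tau\le n<\tau').
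\end{equation}
The strip between the two boundaries can be much narrower than the span of a lattice walk, so individual terms may vanish. We use the curvature of the boundary to bound their sum.

\subsubsection*{Step 1: Reduction to a local probability}

Let $\theta\in(0,1/100)$ be a constant chosen below, and put $k=\lceil\nu/2\rceil$ and $\ell=\lfloor(1/2-2\theta)\nu\rfloor$. Take independent copies $S^{(1)},S^{(2)},S^{(3)}$ of the walk. For each integer $j\in[\theta\nu,3\theta\nu]$, we realize the first $k+j+\ell$ steps of $S$ as $k$ steps of $S^{(1)}$, then $j$ steps of $S^{(2)}$, then $\ell$ steps of $S^{(3)}$. For real $u\in[0,4\theta\nu]$ define
\[
G(u)=\max_{0\le i\le\ell}\{g(k+u+i)-S_i^{(3)}\}-S_k^{(1)}.
\]
On $[\nu/2,2\nu]$ we have $d/4\le g'\le d$ and $g''\ge d/(12\nu)$. The following properties are preserved by maxima, so
\begin{equation}\label{eq:convex}
G\text{ is increasing and $d$-Lipschitz, and } G(u)-du^2/(24\nu)\text{ is convex.}
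\end{equation}

Let $\mathcal A$ be the event that $S_i^{(1)}>g(i)$ for $1\le i\le k$ and
\[
|S_k^{(1)}|+\max_{i\le\ell}|S_i^{(3)}|\le\sqrt{\gamma\nu}.
\]
By~\eqref{eq:lower} and~\eqref{eq:maximal}, $\Prob(\mathcal A)\to1$. Note that $\sqrt{\gamma\nu}=d\nu/\sqrt\gamma=o(d\nu)$.

The middle block of steps lies in the time interval $[\nu/2,0.6\nu]$, where $g\le-d\nu/6$. On $\mathcal A$, the walk can therefore cross $g$ during this block only if $\min_{i\le3\theta\nu}S_i^{(2)}\le-d\nu/7$. By~\eqref{eq:maximal}, this has probability at most $\exp\{-\gamma^2/(294B^2\theta)\}$. We fix $\theta=\theta(B)$ so that this bound is at most $T^{-4}$.

Suppose that $\mathcal A$ holds, that there is no crossing in the middle block, and that
\[
G(j)-2\eta<S_j^{(2)}<G(j).
\]
By the upper bound, the walk is below $g$ at the time $k+j+i$ for which $i$ attains the maximum in $G(j)$. By the lower bound and~\eqref{eq:strip}, it is above $\tilde g$ throughout the last block. Before that block it is above $g\ge\tilde g$. Hence $\tau\le k+j+\ell<\tau'$.

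On $\mathcal A$ we have $|G(u)-g(k+u+\ell)|\le\sqrt{\gamma\nu}$. Since $g(\nu)=0$, $g'\ge d/4$ and $k+\ell=(1-2\theta)\nu+O(1)$, the function $G$ has a zero $u_0=2\theta\nu+o(\nu)$. Let $J$ be the set of integers within distance $\nu/\gamma$ of $u_0$. Then
\begin{equation}\label{eq:J}
J\subset[\theta\nu,3\theta\nu],\qquad |J|\ge\nu/\gamma,\qquad |G(j)|\le\sqrt\nu\ \text{ for }j\in J.
\end{equation}
Sum over all integers $j\in[\theta\nu,3\theta\nu]$ in~\eqref{eq:occupation}, and then keep only $j\in J$ inside the expectation. This gives
\begin{equation}\label{eq:Q}
m(\nu')-m(\nu)\ge\E[1_{\mathcal A}Q]-T^{-2},\qquad
Q=\sum_{j\in J}\Prob\big(|S_j^{(2)}-G(j)+\eta|<\eta\bigm|S^{(1)},S^{(3)}\big).
\end{equation}
We will show that $Q\ge4$ on $\mathcal A$ when $L$ is large. From here on, $G$ and $J$ are fixed and satisfy~\eqref{eq:convex} and~\eqref{eq:J}.

\subsubsection*{Step 2: Fourier inversion}

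We use a band-limited minorant, in the manner of Beurling and Selberg~\cite{Vaa85}. Let
\[
\psi(y)=(1-y^2)\Big(\frac{\sin y}y\Big)^4\le1_{(-1,1)}(y).
\]
This function is integrable. Its transform $\hat\psi(t)=\int\psi(y)e^{-\ii ty}\,\mathrm dy$ is continuous and vanishes outside $[-4,4]$, and $\hat\psi(0)=2\pi/3-\pi/2=\pi/6$. With $\varphi(t)=\E e^{\ii t\xi_1}$, Fourier inversion gives
\begin{equation}\label{eq:fourier}
Q\ge\frac\eta{2\pi}\int\hat\psi(\eta t)\,e^{\ii t\eta}\sum_{j\in J}\varphi(t)^je^{-\ii tG(j)}\,\mathrm dt.
\end{equation}
We have $|\varphi(t)-1+\sigma^2t^2/2|\le C|t|^3$ and $\sigma_0\le\sigma\le B$. So there is a constant $t_0>0$ such that $|\varphi(t)|\le e^{-\sigma_0^2t^2/4}$ for $|t|\le t_0$. We split the integral at $|t|=t_0$. Both parts are real by symmetry.

\subsubsection*{Step 3: Low frequencies}

In the $j$th term, substitute $t=s/\sqrt j$. The integrand is dominated by $Ce^{-\sigma_0^2s^2/4}$. On compact sets, $\varphi(s/\sqrt j)^j-e^{-\sigma^2s^2/2}\to0$ uniformly over the laws considered. Also $\eta/\sqrt j\to0$, because $\eta\le L$ and $j\ge\theta\gamma^2$. Hence, uniformly,
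\[
\int_{|t|\le t_0}\hat\psi(\eta t)e^{\ii t\eta}\varphi(t)^je^{-\ii tG(j)}\,\mathrm dt
=\frac1{\sqrt j}\left\{\frac\pi6\cdot\frac{\sqrt{2\pi}}\sigma\,e^{-G(j)^2/(2\sigma^2j)}+o(1)\right\}.
\]
By~\eqref{eq:J}, this is at least $c/\sqrt\nu$. The low frequencies thus contribute at least $c|J|/\sqrt\nu\ge c/d$ to the integral in~\eqref{eq:fourier}.

\subsubsection*{Step 4: High frequencies}

We use van der Corput's inequality~\cite[Chapter 1, Theorem 2.7]{KN74}. It states that if $j_1<j_2$ are integers and $w$ is twice differentiable on $[j_1,j_2]$, with either $w''\ge\rho>0$ throughout or $w''\le-\rho<0$ throughout, then
\[
\Big|\sum_{j=j_1}^{j_2}e^{2\pi\ii w(j)}\Big|\le\big(|w'(j_2)-w'(j_1)|+2\big)\big(4\rho^{-1/2}+3\big).
\]
Let $t_0\le|t|\le4/\eta$, so that $|t|d\le48/L\le1$. We may assume $\varphi(t)\neq0$. Take
\[
w(u)=\frac{u\arg\varphi(t)-tG(u)}{2\pi},\qquad \rho=\frac{|t|d}{24\pi\nu}\le1.
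\]
Although $G$ need not be smooth, its mollifications satisfy~\eqref{eq:convex} on $[\theta\nu,3\theta\nu]$ and converge to it uniformly, so the resulting bound passes to $G$. All partial sums of $e^{2\pi\ii w(j)}$ over $J$ therefore have modulus at most $C\sqrt{\nu/(|t|d)}$. Since $|\varphi(t)|^j$ is nonincreasing in $j$, summation by parts gives
\begin{equation}\label{eq:vdc}
\Big|\sum_{j\in J}\varphi(t)^je^{-\ii tG(j)}\Big|\le C|\varphi(t)|^{2b}\sqrt{\frac\nu{|t|d}},\qquad b=\lfloor\theta\nu/2\rfloor.
\end{equation}

Next we use a standard argument from the theory of concentration functions~\cite{Ess68}. The function $|\varphi|^{2b}$ is the characteristic function of a symmetric variable $Y$. The triangle function $\Lambda(t)=(1-|t|/t_0)_+$ has a nonnegative transform. So for every real $s$,
\[
\int\Lambda(t-s)|\varphi(t)|^{2b}\,\mathrm dt=\E[e^{\ii sY}\hat\Lambda(Y)]\le\E\hat\Lambda(Y)=\int\Lambda(t)|\varphi(t)|^{2b}\,\mathrm dt\le\frac C{\sqrt\nu}.
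\]
Thus the integral of $|\varphi|^{2b}$ over any interval of length $t_0$ is at most $C/\sqrt\nu$. Cover $[t_0,4/\eta]$ by the intervals $[it_0,(i+1)t_0]$. By~\eqref{eq:vdc}, the absolute value of the high-frequency part of the integral in~\eqref{eq:fourier} is at most
\[
\frac C{\sqrt\nu}\sqrt{\frac\nu d}\sum_{1\le i\le4/(\eta t_0)}i^{-1/2}\le\frac C{\sqrt{d\eta}}\le\frac C{d\sqrt L}.
\]

Combining Steps 3 and 4,
\[
Q\ge\frac\eta{2\pi d}\Big(c-\frac C{\sqrt L}\Big)=\frac L{24\pi}\Big(c-\frac C{\sqrt L}\Big)\ge4
\]
for a sufficiently large constant $L$. By~\eqref{eq:Q}, $m(\nu+L)-m(\nu)\ge4\Prob(\mathcal A)-T^{-2}\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:response}(c)}

We use the following theorem of Bobkov and Houdr\'e~\cite{BH97}. If a law $P$ on $\mathbb R$ satisfies~\eqref{I}, then for every $n$ and every Borel set $E\subset\mathbb R^n$,
\begin{equation}\label{eq:BH}
\liminf_{s\downarrow0}\frac{P^n(E^s)-P^n(E)}s\ge\frac{h_0}{2\sqrt6}\min\{P^n(E),1-P^n(E)\},
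\end{equation}
where $E^s$ is the open Euclidean $s$-neighborhood of $E$.

Write $\tau=\tau(d)$. Fix an integer $k\ge0$, let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$, and put $q_n=\Prob(\tau\le n\mid\mathcal F_k)$. For $n>k$, the variable
\[
V_n=\min_{k<i\le n}\big(S_i/i+\gamma/\sqrt i\big)
\]
is a $(k+1)^{-1/2}$-Lipschitz function of $(\xi_{k+1},\dots,\xi_n)$. On $\{\tau>k\}$, the event $\{\tau\le n\}$ equals $\{V_n\le d\}$, and $d<V_n\le d+s$ implies $\tau(d+s)\le n<\tau(d)$. By~\eqref{eq:BH},
\[
\liminf_{s\downarrow0}s^{-1}\Prob\{\tau(d+s)\le n<\tau(d)\mid\mathcal F_k\}\ge c\sqrt{k+1}\,\min(q_n,1-q_n).
\]
This also holds when $n\le k$ or $\tau\le k$, since then $q_n\in\{0,1\}$. Let $\zeta_k=\min\{n:q_n\ge1/2\}$ be the conditional median of $\tau$. Then $\sum_n\min(q_n,1-q_n)=\E[|\tau-\zeta_k|\mid\mathcal F_k]$. Summing over $n$ and applying Fatou's lemma gives
\begin{equation}\label{eq:median}
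|\partial_d\E\tau|\ge c\sqrt{k+1}\;\E|\tau-\zeta_k|.
\end{equation}
We choose $k$ according to whether $\nu\ge A\gamma$, for a large constant $A$.

\emph{The case $\nu\ge A\gamma$.} Take $k=\lfloor\nu/2\rfloor$ and $n=\lfloor\nu\rfloor$. By Lemma~\ref{lem:passage}(i), (iii) and Wald's identity,
\[
\E|\tau-\nu-2S_n/d|\le C(1+\nu/\gamma^2)+Cd^{-1}\sqrt{\nu/\gamma}\le C+C\nu\gamma^{-3/2}.
\]
The variable $Y=S_n-S_k$ is centered and independent of $\mathcal F_k$. For any real $y$ we have $|y|\le\E|Y-y|$, and so
\[
2\E|Y-y|\ge\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}\ge c\sqrt\nu.
\]
We apply this conditionally on $\mathcal F_k$. Since $\sqrt\nu/d=\nu/\gamma$, it follows that
\[
\E|\tau-\zeta_k|\ge c\nu/\gamma-C-C\nu\gamma^{-3/2}\ge c\nu/(2\gamma)
\]
once $A$ is large. By~\eqref{eq:median}, $|\partial_d\E\tau|\ge c\nu^{3/2}/\gamma$. Therefore
\[
\Var\tau\le C\nu^2/\gamma^2\le C\gamma^{-1}\sqrt\nu\,|\partial_d\E\tau|,
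\]
which is stronger than the claim.

\emph{The case $\nu<A\gamma$.} Take $k=0$, and note that $\zeta_0\le2\E\tau\le C\nu$. By Lemma~\ref{lem:passage}(i), a sufficiently large constant $C_2$ satisfies $\zeta_0\le C_2\nu$ and $\E[\tau^2;\tau>C_2\nu]\le1/T$. By~\eqref{eq:median},
\[
\Var\tau\le\E(\tau-\zeta_0)^2\le C_2\nu\,\E|\tau-\zeta_0|+1/T\le C\nu\,|\partial_d\E\tau|+1/T.
\]
Since $\nu\le\sqrt{A\gamma\nu}$, the claim follows. \qed

\end{document}
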